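\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}

\title{On the trees that compute a neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A feed-forward network unfolds into a tree with repeated inputs, at a cost exponential in its depth. If the nodes of a tree may apply arbitrary smooth functions, one might expect a much smaller tree to do the same job. We prove that for networks with the GELU activation, among others, no such tree exists. For sparse networks we determine exactly which binary trees compute the network. In particular, an explicit function of three variables, given by $3d$ neurons, needs exactly $2^d$ leaves. For fully connected networks the exponential bound persists when the edges of the tree carry several signals in both directions, as in steady states of compartmental neuron models. Finally, for any architecture of bivariate nodes with no redundant node, we show that a tree computes all of its functions if and only if the tree contains its unfolding.
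\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A network can use an intermediate result many times, while a tree must compute it again for each use. Farhoodi, Filom, Jones and Kording \cite{FFJK} studied trees whose nodes apply arbitrary analytic functions. When the leaves carry distinct variables, they described the resulting function spaces by partial differential equations. To pass from trees to networks, they duplicated every shared node and called the outcome the \emph{tree expansion of the neural network} (TENN). This tree has one leaf for each path from an input to the output, so its size is exponential in the depth.

We ask whether that cost is real. Which trees compute a given network, and is the TENN the smallest of them? The difficulty is that the nodes of a competing tree need not resemble the neurons at all. Each node has infinitely many parameters, and these may depend on every weight of the network. We show that this freedom does not help for a large class of activations, which includes the widely used GELU \cite{HG}.

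\textbf{Related mathematical background.} Superpositions of functions of few variables go back to Hilbert's thirteenth problem; see \cite{Vit}. By Kolmogorov's theorem \cite{Kol57}, every continuous function on $[0,1]^n$ is computed on a tree with $n(2n+1)$ leaves and continuous nodes. Some regularity is therefore necessary for our question to be meaningful. We know of three kinds of lower bounds that bear on it.
\begin{itemize}
\item Counting Taylor coefficients shows that superpositions satisfy algebraic PDEs \cite{Vit,FKF}. Such a count measures the number of free nodes and does not detect how often they are reused.
\item The criteria of Leontief \cite{Leo} and Abelson \cite{Abe} bound the information that crosses a cut, and Mount and Reiter \cite{MR} built a complexity theory of smooth networks on them. Like the methods of Nechiporuk \cite{Nec} and Kalorkoti \cite{Kal}, they compare blocks of input variables. They give no means of multiplying bounds from one layer to the next.
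\item Degree growth separates sequential from parallel algebraic computation \cite{Cuc}. Bounds for arithmetic operations do not apply here, since a single smooth node may compute a polynomial of any degree.
\end{itemize}
To our knowledge, no superpolynomial gap between networks and trees with arbitrary smooth nodes was known, even for non-explicit functions. Our main theorem says that tree size multiplies across layers. Karchmer, Raz and Wigderson \cite{KRW} proposed a similar principle for Boolean formulas, where a strong form of it has recently been disproved \cite{KK}.

The proofs borrow three ideas. Detecting functional independence by derivations is the method of Ax \cite{Ax}; see \cite{BCFN} for a non-abelian form. Passing from pairwise to joint independence by commutators is the mechanism of the Goursat--Kolchin--Ribet criterion \cite[\S1.8]{Kat}. The count in \S\ref{compartments} follows the pebbling arguments of Tompa \cite{Tom} and of Lengauer and Tarjan \cite{LT}.

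\textbf{Neuroscience motivation.} Single neurons have been modeled by networks with two or more layers \cite{PBM,BSL}, and dendritic trees with repeated inputs perform well on learning tasks \cite{JK}. This raises the converse question of how deep a network one dendritic tree can emulate. Our results answer it for exact, static computation. The depth is at most logarithmic in the number of synapses. In the feed-forward case it is also limited by the Horton--Strahler order, a standard descriptor of dendritic morphology \cite{VEMC}.

The results are stated in \S\ref{outline} and their limitations are discussed in \S\ref{discussion}. Definitions are collected in \S\ref{definitions}, and the algebraic tool is developed in \S\ref{algebra}. Binary trees are treated in \S\ref{binary}, compartmental systems in \S\ref{compartments}, and general architectures in \S\ref{architectures}.

\section{Outline and overview of main results}\label{outline}
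Let $\Phi$ be the standard Gaussian distribution function, so that the GELU is $\sigma(t)=t\Phi(t)$. Our results hold for all \emph{admissible} activations (Definition \ref{admissible}). These include the GELU, the error function, and every analytic function on $\R$ that satisfies no algebraic differential equation.

The phenomenon already appears with three variables. Let $F_d$ be the first coordinate of the $d^{\rm th}$ iterate of
\[
(x,y,z)\mapsto\big(\sigma(y+z),\,\sigma(z+x),\,\sigma(x+y)\big).
\]
Recall that the \emph{Horton--Strahler order} of a binary tree is one more than the depth of the largest complete binary tree that can be obtained from it by pruning.

\begin{proposition}\label{ternary}
Let $\sigma$ be admissible. A binary tree can be labeled so as to compute $F_d$ with smooth nodes, near some point, if and only if its Horton--Strahler order is at least $d+1$. The least possible number of leaves is exactly $2^d$.
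\end{proposition}

With continuous nodes, $21$ leaves suffice on a cube for every $d$.

For the general statement, consider a network whose layer $0$ consists of the inputs $z_i=x_i$. It has hidden layers $1,\dots,d$ and a single output $o$ in layer $d+1$. Layer $k$ has $n_k$ members, and $n=n_0$. For $v$ in layer $k\geq1$ put
\begin{equation}\label{network}
\ell_v=\sum_{u\text{ in layer }k-1}W_{vu}z_u+\beta_v,\qquad z_v=\sigma(\ell_v).
\end{equation}
The network computes $F=\ell_o$. The bias $\beta_v$ may be any polynomial in the outputs of the layers below $k-1$, so skip connections are allowed.

Let $W^{(k)}$ be the matrix of weights entering layer $k$. Let $t_k$ be the least number of non-zero entries in a non-trivial linear combination of one or two of its rows. We call the network \emph{non-degenerate} if $t_{d+1}\geq1$ and, for $1\leq k\leq d$, we have $t_k\geq2$ and any three rows of $W^{(k)}$ are linearly independent.

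Every binary tree is said to have \emph{type $0$}. A binary tree has \emph{type $k$} if it contains $t_k$ pairwise disjoint sub-trees of type $k-1$.

\begin{theorem}\label{main}
Let $F$ be given by a non-degenerate network with an admissible activation. If a labeled binary tree $T$ computes $F$ with smooth nodes near some point, then $T$ has type $d+1$. In particular, $T$ has at least $t_1t_2\cdots t_{d+1}$ leaves.

Conversely, suppose that the biases are constant and that, for each $k$, every row of $W^{(k)}$ has exactly $t_k$ non-zero entries. Then every binary tree of type $d+1$ can be labeled so as to compute $F$ on all of $\R^n$.
\end{theorem}

The hypothesis of the converse is typical for sparse networks. Suppose each neuron of layer $k$ has $a\geq2$ inputs, no two neurons have the same set of inputs, and the weights are generic. Two rows that overlap in $j\leq a-1$ places combine to at least $2a-j-1\geq a$ non-zero entries, and any three rows are independent. Hence $t_k=a$, and \emph{the least number of leaves is exactly that of the TENN}. For fully connected layers one saves a little, and the lower bound can again be attained; see Example \ref{dense}.

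Dendrites carry current away from the soma as well as towards it, and they have more than one state variable. To cover this we use \emph{compartmental systems of bandwidth $b$} (Definition \ref{system}). Each edge of the tree carries $b$ real unknowns, and each vertex imposes arbitrary smooth equations on the unknowns next to it. The inputs enter at vertices called \emph{synapses}. No direction of flow is assumed.

\begin{theorem}\label{feedback}
Let $F$ be given by a network with an admissible activation, with $n_0,\dots,n_d\geq30b$. Suppose all square submatrices of each $W^{(k)}$ are non-singular. Then every compartmental system of bandwidth $b$ that computes $F$ near some point has at least
\[
3b\prod_{k=0}^{d}\frac{n_k}{27b}
\]
synapses. If the biases are constant and $b$ divides $n_1,\dots,n_d$, then $b\prod_{k=0}^d(n_k/b)$ synapses suffice.
\end{theorem}

The hypothesis holds for almost all weights, and for the explicit Cauchy matrices $W_{ij}=1/(i+j)$.

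Lastly we compare entire function spaces, as proposed in \cite{FFJK}. A \emph{binary architecture} $N$ is a finite directed acyclic graph whose sources are the variables. Every other vertex, called a node, has two distinct inputs, and every vertex leads to a single output node. Layers are not required. Nodes with the same pair of inputs are \emph{twins}. A node is \emph{redundant} if its two inputs are twins, or if one of them is an input of the other.

\begin{theorem}\label{inclusion}
Let $N$ be a binary architecture with no redundant node, and let $T$ be a labeled binary tree. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item Every function computed on $N$ with smooth nodes is computed on $T$ with smooth nodes.
\item Every function computed on $N$ with analytic nodes is computed on $T$ with smooth nodes near some point.
\item The TENN of $N$, with its labels, can be obtained from $T$ by pruning.
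\end{enumerate}
\end{theorem}

The hypothesis on $N$ is necessary. A redundant node is a function of the two inputs of one of its own inputs, and rewiring it to those makes the TENN smaller.

All three theorems rest on one construction. We add an infinitesimal constant to the output of one neuron $v$. Theorem \ref{locality} shows that any competing computation can follow this change while altering only those nodes whose inputs determine $\ell_v$. We can therefore trace the influence of each hidden neuron through an unknown tree, as one traces an input variable by a partial derivative.

\section{Discussion}\label{discussion}
The theorems are not formal consequences of the wiring. For $\sigma(t)=e^t$, every network with constant biases is computed on a tree of Horton--Strahler order two (Example \ref{exponential}), so Proposition \ref{ternary} fails for all $d\geq2$. The reason is the addition law of the exponential, which lets several nodes share the work of one neuron. The hyperbolic tangent and the logistic function have addition laws too, and our proofs do not cover them.

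\begin{question}
Does a generic $\tanh$ network of depth $d$ and sufficiently large width require $2^{\Omega(d)}$ leaves on binary trees with smooth nodes?
\end{question}

Our results concern exact computation, although an arbitrarily small open set is enough. They have a qualitative consequence for approximation. Prescribe bounds, on compact sets, for the node functions and all their derivatives. By the Arzel\`a--Ascoli theorem, the functions then computed on a fixed tree form a compact set for the uniform norm on a cube. If the tree is excluded by Theorem \ref{main}, then $F$ lies at a positive distance from this set. We have no useful estimate for that distance.

Theorem \ref{feedback} applies to steady states, and to dynamics with few time steps. A signal in continuous time has infinite bandwidth in our sense, and we prove nothing about that case.

\section{Tree functions and activations}\label{definitions}
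A \emph{labeled binary tree} is a rooted tree in which each node has two children and each leaf is labeled by one of $x_1,\dots,x_n$. Labels may repeat. As in \cite{FFJK}, we place a smooth univariate function at each leaf and a smooth bivariate function at each node. Each vertex $w$ then has a value $q_w(x)$. The tree \emph{computes $F$ near $\mathbf p$} if the value of its root equals $F$ in a neighborhood of $\mathbf p$. Only the germs of the functions involved need to be defined.

\vspace{0.2cm}
\textbf{Terminology.}
\begin{itemize}
\item Sub-tree $T_w$: the vertex $w$ together with all its descendants.
\item Pruning: deleting sub-trees and suppressing the vertices left with one child.
\item Neuron: a member of one of the layers $1,\dots,d$ in \eqref{network}.
\item Unit: a neuron or an input.
\end{itemize}

\begin{definition}\label{system}
A \emph{compartmental system of bandwidth $b$} consists of the following data on a rooted tree whose vertices have at most two children. Each edge carries at most $b$ real unknowns, called signals. Some vertices, the synapses, are labeled by one variable each. Each vertex imposes finitely many smooth equations on its label, if it has one, and on the signals of its incident edges.

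The system \emph{computes $F$ near $\mathbf p$} if it has a smooth solution $s(x)$ near $\mathbf p$, with $F$ as one component, such that the Jacobian of the equations with respect to the signals is injective at $\mathbf p$.
\end{definition}

Feed-forward trees whose nodes have at most $b$ children can be written in this form. So can the non-degenerate steady states of the usual compartmental equations \cite[\S3]{FFJK}, with one synapse per compartment, smooth membrane currents, and axial currents in both directions. There $b=2$, as an edge carries the voltages at its two ends.

\begin{definition}\label{admissible}
An analytic function $E:\R\to\R$ has \emph{affine symmetry} if every polynomial identity $R(t,E,E',\dots,E^{(m)})\equiv0$ remains true when $E$ is replaced by $aE+c$, for all $a,c\in\R$. An activation is \emph{admissible} if it has the form $\sigma=\rho E+r$, where $E$ has affine symmetry and $\rho\neq0$ and $r$ are real polynomials.
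\end{definition}

A function that satisfies no algebraic differential equation has affine symmetry trivially. The function $\Phi$ has it too. Indeed, $\Phi$ is not elementary by Liouville's theorem \cite{Ros}, so $t,\Phi,\Phi'$ are algebraically independent. Every identity satisfied by $\Phi$ is therefore a consequence of $E''=-tE'$, and $a\Phi+c$ solves this equation.

\section{Differential-algebraic setting}\label{algebra}
\subsection{Flats and derivations}
Fix $\mathbf p\in\R^n$ and replace every smooth germ at $\mathbf p$ by its Taylor series. This preserves algebraic identities and partial derivatives, and it loses no information about analytic germs.

Embed the fraction field of $\R[[x-\mathbf p]]$ in an \emph{existentially closed} field $\K$ with commuting derivations $\partial_1,\dots,\partial_n$. This means that a finite system of polynomial differential equations over $\K$ has a solution in $\K$ as soon as it has one in a differential field extension. Such a $\K$ exists by the usual construction of adjoining solutions along a chain of extensions.

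For $f\in\K$ write $\nabla f=(\partial_1f,\dots,\partial_nf)\in\K^n$. From now on, linear algebra is over $\K$. The numbers $t_k$ and our hypotheses on the weights are expressed by ranks of real matrices, so they are unchanged over $\K$.

\begin{definition}
A \emph{flat} is a subspace $P\subseteq\K^n$ spanned by gradients. Its field of functions is $C_P=\{f\in\K:\nabla f\in P\}$. A derivation of $\K$ is \emph{horizontal} if it is a $\K$-linear combination of the $\partial_i$. A derivation \emph{respects} $P$ if it agrees on $C_P$ with a horizontal derivation.
\end{definition}

Equivalently, $\delta$ respects $P$ when $\nabla f\mapsto\delta f$, for $f\in C_P$, defines a linear form on $P$. We denote this form by $\delta$ as well. For example, if $q=g(q_1,q_2)$ and $\delta$ respects the span of $\nabla q_1,\nabla q_2$, then $\delta$ obeys the chain rule for $g$. The derivations respecting $P$ form a vector space over $\K$.

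A \emph{frame} is a tuple $y_1,\dots,y_n\in\K$ with independent gradients. Any tuple with independent gradients can be completed to a frame by some of the $x_i$. A horizontal derivation that kills a frame is zero. Hence the horizontal derivations $D_1,\dots,D_n$ dual to a frame commute.

Let $\mathfrak g$ be the set of derivations $\delta$ of $\K$ that kill $\R$ and for which $[\delta,H]$ is horizontal whenever $H$ is. This is a Lie algebra, and the horizontal derivations form an ideal in it.

\begin{lemma}\label{homomorphism}
Let $\nabla y_1,\dots,\nabla y_s$ be a basis of a flat $P$. For $\delta\in\mathfrak g$ and $f\in C_P$ with $\nabla f=\sum_{j\leq s} f_j\nabla y_j$, put
\[
\delta_Pf=\delta f-\sum_{j\leq s}f_j\,\delta y_j .
\]
Then $\delta\mapsto\delta_P$ is a Lie algebra homomorphism from $\mathfrak g$ to the derivations of $C_P$. Its kernel consists of the elements of $\mathfrak g$ that respect $P$.
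\end{lemma}

\begin{proof}
Complete $y_1,\dots,y_s$ to a frame and set $\hat\delta=\delta-\sum_{j\leq n}(\delta y_j)D_j$. This is the only derivation that kills the frame and differs from $\delta$ by a horizontal one. It restricts to $\delta_P$ on $C_P$.

The bracket $[\hat\delta,D_j]$ is horizontal and kills the frame, so it vanishes. Therefore $\hat\delta$ preserves $C_P$, which is the common kernel of $D_{s+1},\dots,D_n$. The uniqueness just noted gives $\widehat{[\delta,\delta']}=[\hat\delta,\hat\delta']$. Finally, $\delta_P=0$ says exactly that $\delta f$ is a linear function of $\nabla f$ on $C_P$.
\end{proof}

\begin{lemma}\label{extension}
Let $D_1,\dots,D_n$ be dual to a frame, and let $K_0\subseteq\K$ be a subfield stable under them. Every derivation of $K_0$ that commutes with the $D_j$ extends to a derivation of $\K$ that commutes with the $D_j$.
\end{lemma}

\begin{proof}
Let $\mathcal D=\K[D_1,\dots,D_n]$ be the Noetherian ring of linear differential operators. We first check, by Baer's criterion, that $\K$ is an injective $\mathcal D$-module. Let $I$ be a left ideal and $\varphi:I\to\K$ a homomorphism. Form the module
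\[
M=(\K\oplus\mathcal D)\big/\{(\varphi(L),-L):L\in I\}.
\]
The classes $e$ of $(1,0)$ and $h$ of $(0,1)$ satisfy $e\neq0$, $D_je=0$, and $Lh=\varphi(L)e$ for $L\in I$. The ring $\operatorname{Sym}_\K(M)/(e-1)$ is a polynomial ring over $\K$ on which the $D_j$ act as commuting derivations. The derivations $\partial_i=\sum_j(\partial_iy_j)D_j$ also commute on it, so its fraction field is a differential extension of $\K$. In that extension $h$ solves $Lh=\varphi(L)$ for all $L\in I$. Since $I$ is finitely generated, there is a solution in $\K$. This proves injectivity.

The space $\Omega_{\K/\mathbb Q}$ of K\"ahler differentials is a $\mathcal D$-module under $D_j(a\,{\rm d}f)=(D_ja)\,{\rm d}f+a\,{\rm d}(D_jf)$. In characteristic zero, $\K\otimes_{K_0}\Omega_{K_0/\mathbb Q}$ embeds in it as a submodule. The given derivation $\varepsilon$ defines a $\mathcal D$-homomorphism $a\,{\rm d}f\mapsto a\,\varepsilon f$ from this submodule to $\K$. Extend it to $\Omega_{\K/\mathbb Q}$ and compose with ${\rm d}$.
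\end{proof}

\subsection{Perturbing one activation}
\begin{theorem}\label{locality}
Let $\sigma$ be admissible, and let $\ell$ be a non-constant analytic germ at $\mathbf p$. Let $P_1,\dots,P_m$ be flats, none of which contains $\nabla\ell$. Then some derivation $\delta$ of $\K$ kills $\R$ and $x_1,\dots,x_n$, respects every $P_i$, and satisfies
\begin{equation}\label{shift}
\delta\big(\sigma(\ell)\big)=\sigma'(\ell)\,\delta\ell+1 .
\end{equation}
\end{theorem}

\begin{proof}
Adding the zero flat if necessary, we may assume $m\geq1$. Write $\sigma=\rho E+r$ as in Definition \ref{admissible}, and put $Z=E(\ell)$ and $Q=\K\nabla\ell$.

\emph{One flat.} Let $P$ be one of the $P_i$, and let $a,c\in\R$. We construct an $\varepsilon\in\mathfrak g$ with
\begin{equation}\label{one flat}
\varepsilon|_{C_P}=0,\qquad\varepsilon\ell=0,\qquad\varepsilon Z=aZ+c .
\end{equation}
Choose a frame in which $\nabla y_1,\dots,\nabla y_s$ span $P$ and $y_{s+1}=\ell$. Let $D=D_{s+1}$ and let $C$ be its kernel in $\K$. Then $C_P\subseteq C$.

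Since $\ell$ is non-constant, substituting it for $t$ identifies $\R(t,E,E',\dots)$ with a subfield $K_1$ of $\K$, on which $D$ acts as ${\rm d}/{\rm d}t$. Put $E_\tau=(1+a\tau)E+c\tau$. By affine symmetry, the rule
\[
\varepsilon\,R(t,E,E',\dots)=\frac{\rm d}{{\rm d}\tau}\Big|_{\tau=0}R(t,E_\tau,E_\tau',\dots)
\]
is well defined for polynomials $R$. It gives a derivation of $K_1$ that kills $\R$ and $\ell$, commutes with $D$, and sends $Z$ to $aZ+c$.

A differential subfield is linearly disjoint, over its own constants, from the constants of the ambient field \cite[chap.~II, \S1]{Kol73}. Applied to $D$, this shows that $K_1$ and $C$ are linearly disjoint over $\R$. So $\varepsilon$ extends to the compositum $K_0=CK_1$ with $\varepsilon|_C=0$. Every $D_j$ preserves $C$, and kills $K_1$ if $j\neq s+1$. Thus $K_0$ is stable under the $D_j$, and each $[\varepsilon,D_j]$ vanishes on both $C$ and $K_1$. Lemma \ref{extension} extends $\varepsilon$ to $\K$. The extension commutes with a basis of the horizontal derivations, so it lies in $\mathfrak g$. This proves \eqref{one flat}.

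\emph{All the flats.} We now have $\gamma_1\in\mathfrak g$ respecting $P_1$ with $(\gamma_1)_QZ=1$. We also have $\alpha_i\in\mathfrak g$ respecting $P_i$ with $(\alpha_i)_QZ=Z$. For $i\geq2$ define $\gamma_i=[\gamma_{i-1},\alpha_i]$. By Lemma \ref{homomorphism}, the elements of $\mathfrak g$ that respect a given flat form an ideal. Hence $\gamma_i$ respects $P_1,\dots,P_i$. The same lemma, applied to $Q$, gives inductively
\[
(\gamma_i)_QZ=(\gamma_{i-1})_Q(Z)-(\alpha_i)_Q(1)=1 .
\]
So $\gamma=\gamma_m-\sum_j(\gamma_mx_j)\partial_j$ respects every $P_i$, kills the $x_j$, and satisfies $\gamma Z=E'(\ell)\gamma\ell+1$. It follows that $\gamma(\sigma(\ell))=\sigma'(\ell)\gamma\ell+\rho(\ell)$. As $\rho(\ell)\neq0$, we may take $\delta=\gamma/\rho(\ell)$.
\end{proof}

\subsection{Probes of a network}
Consider the network \eqref{network}, with $\sigma$ admissible and $t_1,\dots,t_d\geq2$. A flat \emph{knows} a neuron $v$ if it contains $\nabla\ell_v$. By convention, no flat knows an input.

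\begin{proposition}\label{probes}
The vectors $\nabla x_i$ and $\nabla\ell_v$, for all inputs and neurons, are pairwise linearly independent. Moreover, given a finite family $\mathcal P$ of flats, each unit $u$ has a derivation $\delta_u$, called its \emph{probe}, with the following properties. Here $k$ is the layer of $u$.
\begin{enumerate}[\rm(a)]
\item $\delta_u$ respects every member of $\mathcal P$ that does not know $u$.
\item If $u$ is the input $x_i$, then $\delta_u=\partial_i$. Otherwise $\delta_u$ kills all the $x_i$, and kills $\ell_v$ for every neuron $v$ in the layers up to $k$.
\item $\delta_u\ell_v=W_{vu}$ for every $v$ in layer $k+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The probes of the inputs are given by (b). Suppose pairwise independence holds up to layer $k\geq1$, and let $u$ lie in layer $k$. Apply Theorem \ref{locality} to $\ell_u$. As flats, take the members of $\mathcal P$ that do not know $u$, together with the lines $\K\nabla\ell_v$ of the other neurons up to layer $k$. For those neurons $\delta_uz_v=\sigma'(\ell_v)\delta_u\ell_v$, while $z_u$ obeys \eqref{shift}. Going up through \eqref{network}, we find that $\delta_u$ kills every $\ell_v$ and $z_v$ up to layer $k$, except that $\delta_uz_u=1$. This gives (a)--(c).

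It remains to deduce independence up to layer $k$ from independence, and the existence of probes, up to layer $k-1$. Suppose $\nabla\ell_v=a\nabla f$ with $a\in\K$, where $v$ is in layer $k$ and $f$ is either an input or $\ell_{v'}$ for another neuron $v'$ up to layer $k$. The flat $\K\nabla f$ knows at most one unit of layer $k-1$, and none if $k=1$. For every other unit $u$ of that layer, a probe respecting this flat gives $W_{vu}=a\,\delta_uf$.

If $f=\ell_{v'}$ with $v'$ in layer $k$, the combination $W_v-aW_{v'}$ of two rows has at most one non-zero entry. In all other cases, (b) shows that the row $W_v$ has at most one non-zero entry. Both conclusions contradict $t_k\geq2$.
\end{proof}

\section{Binary tree setting}\label{binary}
\subsection{What a node can know}
Let $T$ compute the function $F$ of a non-degenerate network near $\mathbf p$. For each vertex $w$ put $Q_w=\K\nabla q_w$. Put $P_w=\K\nabla x_i$ if $w$ is a leaf labeled $x_i$, and $P_w=Q_{w_1}+Q_{w_2}$ if $w$ has children $w_1,w_2$. The chain rule gives $Q_w\subseteq P_w$. Fix probes for the family $\mathcal P$ of all these flats.

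\begin{lemma}\label{planes}
A flat $P\in\mathcal P$ knows at most two neurons of any layer $k\geq1$. If it knows two, then it knows no unit of layer $k-1$.
\end{lemma}

\begin{proof}
We use induction on $k$. Let $J$ be the set of units of layer $k-1$ known by $P$, so that $|J|\leq2$. Suppose $P$ knows distinct $v,v'$ in layer $k$. Then $\nabla\ell_v,\nabla\ell_{v'}$ form a basis of $P$.

If $J=\{u\}$, write $\nabla\ell_u=a\nabla\ell_v+a'\nabla\ell_{v'}$. The probes of the other units of layer $k-1$ show that $aW_v+a'W_{v'}$ vanishes outside column $u$. This contradicts $t_k\geq2$.

If $|J|=2$, then $P$ is spanned by the $\nabla\ell_u$ with $u\in J$, and the probes of the other units of layer $k-1$ vanish on $P$. Both $W_v$ and $W_{v'}$ are then supported in $J$. Some non-trivial combination of them has at most one non-zero entry, which is again impossible.

Hence $J$ is empty, and all probes of layer $k-1$ respect $P$. A third known neuron in layer $k$ would give a linear relation among three gradients, and so among three rows of $W^{(k)}$.
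\end{proof}

For $P\in\mathcal P$, let $A_k(P)$ be the set of units $u$ of layer $k$ such that either $P$ knows $u$, or $P$ does not know $u$ and the form $\delta_u$ is non-zero on $P$. Three facts follow directly from this definition and Proposition \ref{probes}(c).
\begin{enumerate}[({A}1)]
\item If $Q\subseteq P$, then $A_k(Q)\subseteq A_k(P)$.
\item If $P=Q_1+Q_2$, then every member of $A_k(P)$ outside $A_k(Q_1)\cup A_k(Q_2)$ is known by $P$.
\item If $v$ is in layer $k+1$ and $\nabla\ell_v\in P$, then $A_k(P)$ contains every $u$ with $W_{vu}\neq0$. In particular $|A_k(P)|\geq t_{k+1}$.
\end{enumerate}

\subsection{Proof of the main theorem}\

\vspace{0.2cm}
\noindent\textbf{\underline{The proof of necessity}}

We prove the following for every vertex $w$ and every $0\leq k\leq d$:
\begin{equation}\label{claim}
T_w\text{ contains }|A_k(P_w)|\text{ pairwise disjoint sub-trees of type }k.
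\end{equation}
At the root we have $\nabla F\in P_w$. So (A3) and the case $k=d$ of \eqref{claim} show that $T$ has type $d+1$, as required.

For $k=0$, every input in $A_0(P_w)$ labels a leaf of $T_w$, and \eqref{claim} holds. Let $k\geq1$, assume \eqref{claim} for $k-1$, and argue by induction on the size of $T_w$. If $w$ is a leaf, then $A_k(P_w)$ is empty by Proposition \ref{probes}.

Let $w$ have children $w_1,w_2$, and write $P=P_w$ and $Q_i=Q_{w_i}$. By (A1) and induction, $T_{w_i}$ contains $|A_k(Q_i)|$ disjoint sub-trees of type $k$. We are done if $A_k(P)\subseteq A_k(Q_1)\cup A_k(Q_2)$. Otherwise, by (A2), some neuron $v$ of layer $k$ is known by $P$ but by neither $Q_i$. Then $P$ is a plane, and $Q_1$, $Q_2$, $\K\nabla\ell_v$ are three distinct lines in it. Let $B$ be the set of members of $A_k(P)$ that $P$ does not know. By Lemma \ref{planes} there are three cases.

\emph{Case 1: $B$ is non-empty.} For $u\in B$, the form $\delta_u$ is non-zero on $P$. It kills $\nabla\ell_{v'}$ for every known $v'$ in layer $k$. Its kernel is therefore $\K\nabla\ell_v$, and $v$ is the only known neuron of that layer. Moreover, $\delta_u$ is non-zero on both $Q_1$ and $Q_2$, so $B\subseteq A_k(Q_1)\cap A_k(Q_2)$. The two children together supply $2|B|\geq|B|+1=|A_k(P)|$ disjoint sub-trees of type $k$.

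\emph{Case 2: $B$ is empty and $A_k(P)=\{v\}$.} By (A3) we have $|A_{k-1}(P)|\geq t_k$. Statement \eqref{claim} for $k-1$ shows that $T_w$ itself has type $k$.

\emph{Case 3: $B$ is empty and $A_k(P)=\{v,v'\}$ with $v'\neq v$.} By Lemma \ref{planes}, all probes of layer $k-1$ respect $P$. Write $\nabla q_{w_i}=a_i\nabla\ell_v+a_i'\nabla\ell_{v'}$, where $(a_i,a_i')\neq(0,0)$. For every $u$ in layer $k-1$ we get
\[
\delta_uq_{w_i}=a_iW_{vu}+a_i'W_{v'u}.
\]
Hence $|A_{k-1}(Q_i)|\geq t_k$. By (A1) and \eqref{claim} for $k-1$, both $T_{w_1}$ and $T_{w_2}$ have type $k$. \qed

\vspace{0.3cm}
\noindent\textbf{\underline{The proof of sufficiency}}

Any tree can be labeled so as to compute a given $x_i$, and a univariate function can always be absorbed into the root. We show by induction that a tree of type $k\geq1$ can compute $\ell_v$, and hence $z_v$, for any $v$ in layer $k$. Assign the $t_k$ non-zero terms $W_{vu}z_u$ to $t_k$ disjoint sub-trees of type $k-1$. Let the remaining leaves return $0$ and the remaining nodes add their inputs. Finally, add $\beta_v$ at the root. \qed

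\begin{proof}[Proof of Proposition \ref{ternary}]
Each hidden layer has the independent rows $(0,1,1)$, $(1,0,1)$, $(1,1,0)$. Every non-trivial combination of two of them has at least two non-zero entries. So $t_1=\dots=t_d=2$ and $t_{d+1}=1$, and both parts of Theorem \ref{main} apply. Here type $d+1$ means that the tree can be pruned to the complete binary tree of depth $d$.
\end{proof}

\subsection{Two examples}
\begin{example}\label{dense}
Take fully connected layers with generic weights and constant biases. Suppose $n_0,\dots,n_{d-1}\geq3$ and $n_d\geq2$. Then $t_k=n_{k-1}-1$ for $k\leq d$, and Theorem \ref{main} requires
\[
n_d\prod_{k=0}^{d-1}(n_k-1)
\]
leaves. This is exact when $n_1,\dots,n_{d-1}$ are odd and $n_d$ is even. Indeed, by Gaussian elimination, any two neurons of layer $k$ are functions of two linear forms, each involving $n_{k-1}-1$ units. One node can therefore compute their weighted sum from these two forms. Grouping the terms of every sum of neurons in pairs gives the stated number of leaves.
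\end{example}

\begin{example}\label{exponential}
Let $\sigma(t)=e^t$, and let the biases be constant. We use a conjugation trick in the spirit of \cite{Bar,BC}. Call a smooth function $R(x)$ \emph{addable} if, on every bounded set of pairs $(s,x)$, the map $s\mapsto s+R(x)$ is a composition of smooth maps of the form $s\mapsto g(s,x_i)$. Affine functions are addable, and so are sums of addable functions. If $R$ and $-R$ are addable, then so is $ae^R$ for every $a\in\R$, because for a large constant $M$
\[
s+ae^{R}=\exp\Big(\log\big(\exp(\log(s+M)-R)+a\big)+R\Big)-M .
\]
By induction on the layers, $F$ is addable. Starting from $s=0$, we compute $F$ on any bounded set using a single path with leaves attached to it. This tree has Horton--Strahler order two.
\end{example}

\section{Compartmental setting}\label{compartments}
Assume the hypotheses of Theorem \ref{feedback}. They imply $t_k\geq2$, so Proposition \ref{probes} applies. Let a compartmental system compute $F$ near $\mathbf p$. For a vertex $w$, let $P_w$ be spanned by the gradients of its label, if any, and of the signals on its incident edges. Fix probes for these flats.

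A set $X$ of vertices \emph{sees} a neuron if some $P_w$ with $w\in X$ knows it. It sees an input if that input labels a vertex of $X$. The \emph{boundary} of $X$ is the set of edges with exactly one end in $X$. A \emph{cluster} is a connected set of vertices with at most three boundary edges.

\begin{lemma}\label{interior}
Let $\delta$ be a $\K$-linear combination of probes of units not seen by $X$. If $\delta$ kills the signals on the boundary of $X$, then it kills $C_{P_w}$ for every $w\in X$.
\end{lemma}

\begin{proof}
Let $\Theta=0$ be an equation at a vertex $w\in X$. The chain rule turns it into a linear relation among gradients in $P_w$. Since $\delta$ respects $P_w$ and kills the label of $w$, we obtain $\sum_j(\partial\Theta/\partial s_j)\,\delta s_j=0$.

Consider the vector with entries $\delta s_j$ for the signals on edges meeting $X$, and $0$ for all other signals. It solves the linearized equations at the vertices of $X$. It also solves them at every other vertex, since it vanishes on all edges there. The Jacobian has a maximal minor that is non-zero at $\mathbf p$, so it is injective over $\K$, and the vector is zero. Thus $\delta$ induces the zero form on each $P_w$ with $w\in X$.
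\end{proof}

\begin{lemma}\label{descent}
A cluster that sees more than $3b$ units of layer $k\geq1$ sees at least $n_{k-1}-3b$ units of layer $k-1$. A single vertex sees at most $3b$ units of each layer.
\end{lemma}

\begin{proof}
Suppose the cluster sees a set $R$ of $3b+1$ units of layer $k$ and misses a set $I$ of $3b+1$ units of layer $k-1$. Its boundary carries at most $3b$ signals, so some non-trivial combination $\delta=\sum_{u\in I}a_u\delta_u$ kills them all. Lemma \ref{interior} gives
\[
\sum_{u\in I}W_{vu}a_u=\delta\ell_v=0\qquad(v\in R).
\]
This contradicts the non-singularity of the square submatrices of $W^{(k)}$.

A single vertex is a cluster and sees at most one input. Since $n_{k-1}-3b>3b$, the second assertion follows from the first by induction on $k$.
\end{proof}

\begin{lemma}\label{splitting}
A cluster that sees at least $n_k-3b$ units of layer $k$ contains at least $n_k/(27b)$ disjoint clusters, each of which sees more than $3b$ units of layer $k$.
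\end{lemma}

\begin{proof}
Charge each unit seen to one vertex that sees it. By Lemma \ref{descent}, each vertex receives a charge of at most $3b$. Root the cluster at its top vertex. Repeatedly remove, from what remains, a minimal sub-tree of total charge greater than $3b$. A removed piece has charge at most $9b$, because its root has at most two children. The final remainder is connected or empty, and has charge at most $3b$. So the number $m$ of pieces satisfies $m\geq(n_k-6b)/(9b)>2$.

Including a non-empty remainder, the cluster is divided into $m'\leq m+1$ connected parts. Their boundary sizes are all positive and add up to at most $2(m'-1)+3$. If $h$ parts have four or more boundary edges, then $m'+3h\leq2m'+1$, so $h\leq(m+2)/3$. The number of pieces that are clusters is therefore at least
\[
m-h\geq\frac{2m-2}{3}\geq\frac{2(n_k-15b)}{27b}\geq\frac{n_k}{27b}.\qedhere
\]
\end{proof}

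\begin{proof}[Proof of Theorem \ref{feedback}]
The whole tree is a cluster with empty boundary. It sees every unit $u$ of layer $d$, since otherwise Lemma \ref{interior} would give $W_{ou}=\delta_uF=0$. Apply Lemmas \ref{splitting} and \ref{descent} alternately, from layer $d$ down to layer $0$. We obtain at least $\prod_{k=0}^d n_k/(27b)$ disjoint clusters. Each of them sees more than $3b$ inputs, and so contains more than $3b$ synapses.

For the upper bound, we claim that any $b$ affine functions of the outputs of layer $k$ are computed by a feed-forward tree of bandwidth $b$ with $n_0\prod_{j=1}^k(n_j/b)$ leaves. For $k=0$, each input emits its $b$ contributions, and these vectors are added. For $k\geq1$, split layer $k$ into groups of $b$ neurons. Compute the $\ell_v$ of each group by induction, convert them into the $b$ contributions of that group, and add. The case $k=d$ gives $F$, which we place on an extra edge above the root.
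\end{proof}

\section{Application to general architectures}\label{architectures}
We now prove Theorem \ref{inclusion}. For a vertex $u$ of $N$, let $N_u$ be the TENN of the part of $N$ that leads to $u$. If $u$ is a variable, then $N_u$ is a leaf labeled $u$. If $u$ is a node with inputs $a,a'$, then $N_u$ joins $N_a$ and $N_{a'}$ under a new root.

The implication (iii)$\Rightarrow$(i) is obtained by placing projections at the suppressed vertices, and (i)$\Rightarrow$(ii) is trivial. For (ii)$\Rightarrow$(iii) we construct one test function.

\subsection{A test function}
Order the vertices of $N$ so that the variables come first and every node follows its inputs. Write $|N|$ and $|T|$ for the numbers of vertices. Choose pairwise disjoint finite sets $S_v\subset\R$, one for each node, each with more than $|N|+|T|$ elements. For a node $v$ with inputs $a<a'$ put
\[
z_v=\sum_{\lambda\in S_v}\Phi(z_a+\lambda z_{a'}),\qquad R_v=\K\nabla z_a+\K\nabla z_{a'} .
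\]
By (ii), the tree $T$ computes the value $z_o$ of the output near some point $\mathbf p$. We work at that point.

\begin{lemma}\label{test}
The following hold.
\begin{enumerate}[\rm(a)]
\item The gradients $\nabla z_u$ are pairwise linearly independent.
\item If $v\neq v'$ and $R_v=R_{v'}$, then $v$ and $v'$ are twins.
\item Let $u$ be a vertex, and let at most $|T|$ flats be given. Some derivation $\delta_u$ satisfies $\delta_uz_u=1$ and $\delta_uz_c=0$ for all $c<u$. If $u=x_i$, it is $\partial_i$. If $u$ is a node, it respects each given flat that does not contain $R_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assertions hold for the variables. Assume them for the vertices before a node $v$ with inputs $a<a'$. By (a), the flat $R_v$ is a plane.

\emph{Proof of }(b). Suppose $R_v=R_{v'}$ for a node $v'<v$ with inputs $e,e'$. We claim that each $c\in\{a,a'\}$ is either one of $e,e'$ or a node with inputs $e,e'$. Suppose not. Then $\nabla z_c,\nabla z_e,\nabla z_{e'}$ lie in the plane $R_{v'}$, so by (a) they satisfy a linear relation with three non-zero coefficients. Let $u$ be the last of $c,e,e'$. It is not a node with inputs $e,e'$, so (b) and (c) provide a $\delta_u$ that respects $R_{v'}$. This derivation kills exactly two terms of the relation, a contradiction. The claim follows. Since $v$ is not redundant, it forces $\{a,a'\}=\{e,e'\}$.

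\emph{Proof of }(c). Consider the given flats together with the planes $R_c$ of the nodes $c<v$, and keep those that do not contain $R_v$. Each of them contains $\nabla(z_a+\lambda z_{a'})$ for at most one $\lambda$. So some $\lambda\in S_v$ avoids them all.

Apply Theorem \ref{locality} with $\sigma=\Phi$ and $\ell=z_a+\lambda z_{a'}$. Use the flats just kept, and the lines $\K\nabla(z_a+\mu z_{a'})$ for all $\mu\neq\lambda$ in $\bigcup_cS_c$. The resulting derivation $\delta_v$ obeys the chain rule at every node $c<v$. For a twin of $v$ this holds term by term, and for any other node it holds because $R_c\neq R_v$ is respected. Hence $\delta_v$ kills every $z_c$ with $c<v$. It also kills every term of $z_v$ except $\Phi(\ell)$, which it sends to $1$.

\emph{Proof of }(a). For $c<v$, choose $\delta_v$ to respect the line $\K\nabla z_c$. Since $\delta_vz_c=0$ and $\delta_vz_v=1$, this line does not contain $\nabla z_v$.
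\end{proof}

\subsection{Recovering the tree expansion}
\begin{proof}[Proof of Theorem \ref{inclusion}]
Define the values $q_w$ and the flats $P_w$ of $T$ as in \S\ref{binary}. Take the derivations of Lemma \ref{test}(c) for the flats $P_w$. We show, by induction on $u$, that
\begin{equation}\label{embedding}
\text{if }\delta_uq_w\neq0,\text{ then }T_w\text{ can be pruned to }N_u .
\end{equation}
If $u$ is a variable, it must label a leaf of $T_w$, and \eqref{embedding} holds.

Let $u$ be a node with inputs $a<a'$. The derivation $\delta_u$ kills all the variables but not $q_w$, so it fails to respect $P_{w'}$ for some vertex $w'$ of $T_w$. Then $P_{w'}$ contains the plane $R_u$. Hence $P_{w'}=R_u$, and $w'$ has two children $w_1,w_2$ whose gradients form a basis of $R_u$.

Neither $a$ nor $a'$ is a twin of $u$. By Lemma \ref{test}, both $\delta_a$ and $\delta_{a'}$ therefore respect $P_{w'}$. They are independent forms on it, because $\delta_az_a=\delta_{a'}z_{a'}=1$ and $\delta_{a'}z_a=0$. Consequently
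\[
\det\begin{bmatrix}\delta_aq_{w_1}&\delta_aq_{w_2}\\ \delta_{a'}q_{w_1}&\delta_{a'}q_{w_2}\end{bmatrix}\neq0 .
\]
After exchanging the children if necessary, both diagonal entries are non-zero. By induction, $T_{w_1}$ can be pruned to $N_a$ and $T_{w_2}$ to $N_{a'}$. This proves \eqref{embedding}.

The root of $T$ has value $z_o$, and $\delta_oz_o=1$. So \eqref{embedding} shows that $T$ can be pruned to $N_o$, which is the TENN of $N$.
\end{proof}

\end{document}
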